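# ON THE SAMPLING PATTERNS THAT THE NUCLEAR NORM CAN COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for subspace clustering with missing data rest on completing one generic low-rank matrix. One way to obtain them is to show that nuclear norm minimization recovers *some* generic matrix from the sampling pattern, and then to pass to all generic matrices. This uses a convex program as a test on patterns. Which patterns pass the test? We show that they are exactly the finitely completable ones. If a pattern determines a generic $d\times N$ matrix of rank $r$ up to finitely many choices, then nuclear norm minimization exactly recovers a nonempty open set of such matrices, with arbitrary singular values. No randomness or expansion is required, and the pattern may have as few as $r(d+N-r)$ entries. We also show that for $r\ge2$ recovery cannot be extended to almost every matrix, even if row and column weights are chosen with knowledge of the matrix. Small examples show that passing the test does not imply unique completability.

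***Index Terms***— matrix completion, nuclear norm, subspace clustering, rigidity

## 1. INTRODUCTION

Let $X$ be a $d\times N$ matrix of rank $r$, observed on a set of entries $\Omega$. The standard convex method for filling it in is

$$\text{minimize } \|Y\|_*\quad\text{subject to } Y_\Omega=X_\Omega. \tag{1}$$

In their analysis of subspace clustering with missing data, Pimentel, Nowak and Balzano [1, Lemma 3] use (1) in an unusual way. They apply the guarantee of [2] to an auxiliary matrix that is both generic and incoherent. They then invoke [3] to transfer completability to the data. Only one generic matrix has to be recovered, so this argument could reach far beyond random sampling. We ask how far it reaches, and what it proves about the pattern.

The question lies between two bodies of work. Guarantees for (1) treat incoherent matrices sampled at random [2, 4] or along an expander [5]. For square matrices of coherence $\mu$, order $\mu rd\log d$ random entries are now known to suffice [6]. The algebraic theory [7, 8, 9, 10] treats arbitrary patterns and asks whether a generic matrix has finitely many completions. It reaches the parameter count $r(d+N-r)$ and underlies the improved clustering bounds of [11], but it does not say whether (1) succeeds. Finite completability is easily seen to be necessary for (1) to succeed with positive probability. Our main contribution is that it is also sufficient, for every pattern and every rank. We give no lower bound on that probability, so the result complements the guarantees for random sampling.

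The closest earlier result is in distance geometry. Connelly, Gortler and Theran [12] proved that every generically *globally* rigid graph has an open set of frameworks that a semidefinite program recovers. The global hypothesis is necessary there, whereas we need only a local one. Their theorem also does not apply to the graphs of all our patterns. Rank $r$ corresponds to dimension $r-1$, and $K_{5,5}$ is a fully observed pattern that is not generically globally rigid in $\mathbb R^3$ [13].

We borrow two tools from that literature. One is the parity argument of Gortler, Healy and Thurston [14]. The other is the sequential orthogonalization of Lovász, Saks and Schrijver [15], which Alfakih [16] and the authors of [12] used to construct semidefinite stresses. The new step is to vary the row and column weights of the nuclear norm. This separates the finitely many completions from one another, and takes the place of global rigidity.

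## 2. KEY ASSUMPTIONS AND MAIN RESULTS

Let $1\le r\le\min(d,N)$ and $n=d+N$. Let $\mathcal M$ be the manifold of real $d\times N$ matrices of rank $r$, which has dimension $r(n-r)$. Its tangent space at $X=UV^T$ is
$$T_X=\{Q_1V^T+UQ_2^T: Q_1\in\mathbb R^{d\times r},\ Q_2\in\mathbb R^{N\times r}\}.$$
It depends only on the column and row spaces of $X$.

**Definition 1.** *A* completion *of $X_\Omega$ is a real matrix of rank at most $r$ that agrees with $X$ on $\Omega$. The pattern $\Omega$ is* finitely completable *if $X_\Omega$ has finitely many completions for almost every $X\in\mathcal M$. A matrix $X\in\mathcal M$ is* well-posed *[10] if no nonzero element of $T_X$ vanishes on $\Omega$. It is* recovered *if it is the unique solution of (1).*

**A1.** The pattern $\Omega$ is fixed and arbitrary.

**A2.** $X=UV^T$, where the pair $(U,V)\in\mathbb R^{d\times r}\times\mathbb R^{N\times r}$ has an everywhere positive density, for example a Gaussian one.

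Under **A2**, positive probability is the same as positive measure in $\mathcal M$.

**Theorem 1.** *Under* **A1–A2** *the following are equivalent.*

*(a) $\Omega$ is finitely completable.*

*(b) $X$ is recovered with positive probability.*

*(c) Among the pairs $(U,V)$ with orthonormal columns there is a nonempty open set on which $U\Sigma V^T$ is well-posed and recovered for every symmetric $\Sigma\succ0$.*

Every finitely completable pattern contains one with exactly $r(n-r)$ entries [8]. Theorem 1 applies to all of these minimal patterns.

One might hope to reach the remaining matrices by reweighting, which is a known remedy for coherence [17]. For a positive diagonal matrix $D=\operatorname{diag}(D_1,D_2)$, with blocks of sizes $d$ and $N$, put
$$\|Y\|_D=\|D_1^{1/2}YD_2^{1/2}\|_*.$$
Reweighting does work in rank one (Section 4). It fails in every higher rank.

**Theorem 2.** *For every $r\ge2$ there are $d$, $N$ and a pattern $\Omega$ with the following properties.*

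*(i) Almost every $X\in\mathcal M$ is the only completion of $X_\Omega$.*

*(ii) For all $X$ in a nonempty open subset of $\mathcal M$, there is no $D$ for which $X$ minimizes $\|Y\|_D$ subject to $Y_\Omega=X_\Omega$.*

Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Section 5 returns to the argument of [1].

## 3. PROOFS OF MAIN RESULTS

Most of the work is in Lemmas 6 and 7. We use standard facts on the dimension of semialgebraic sets [18].

View $\Omega$ as a bipartite graph whose $n$ vertices are the rows and the columns. For $P=\begin{bmatrix}U\\V\end{bmatrix}\in\mathbb R^{n\times r}$, write $X(P)=UV^T$.

**Definition 2.** *A* stress *is a real symmetric matrix*
$$M=\begin{bmatrix}D_1&-\Lambda\\-\Lambda^T&D_2\end{bmatrix}$$
*with $D_1,D_2$ diagonal and $\Lambda$ supported on $\Omega$. It is a* witness *if its kernel has dimension exactly $r$, and $X(P)$ has rank $r$ and is well-posed for a basis $P$ of the kernel.*

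The choice of basis does not matter. Let $\mathcal L$ be the linear space of stresses. Let $\pi$ be the orthogonal projection of symmetric matrices onto $\mathcal L$, which keeps the diagonal and the entries on edges. The equation $MP=0$ reads
$$\Lambda V=D_1U,\qquad \Lambda^TU=D_2V. \tag{2}$$

### 3.1. Intuition

After scaling, a positive semidefinite witness is a strict dual certificate for (1). Well-posedness lets us solve (2), but it controls neither the size of the kernel nor the signs of the eigenvalues. We treat these two problems separately.

If the kernel were always too large, a parity argument would give a second completion with the same weighted nuclear norm, for an open set of weights. We show that this is impossible. Hence a witness exists, although it may be indefinite.

An indefinite witness is the Gram matrix of complex vectors. These vectors are a value of a polynomial map whose real parameters give positive semidefinite stresses. Being a witness is guaranteed by the nonvanishing of a polynomial, so almost every real parameter gives one.

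Algorithm 1 is the resulting construction. In it, $\operatorname{cross}$ denotes the vector of signed maximal minors of $m-1$ vectors in dimension $m$. This vector is orthogonal to each argument under the bilinear form $x^Ty$, and it is nonzero exactly when the arguments are independent.

**Algorithm 1** Sampling a Recoverable Matrix

```
Input: a finitely completable pattern Ω and the rank r.  Set m = n − r.
for a = 1 to n do
    J_a = { b < a : b is not adjacent to a }
    Draw a Gaussian scalar t_a and m − 1 − |J_a| Gaussian vectors ξ_{a,l} in R^m.
    w_a = t_a · cross( (w_b : b in J_a), (ξ_{a,l}) )
end for
Λ_ij = − w_i^T w_j / (|w_i| |w_j|) for each row i and column j.
Output: U Σ V^T, where U, V hold the top r singular vector pairs of Λ
        and Σ is any positive definite matrix.
```

### 3.2. Low-Rank Matrix Completion

The first two lemmas are known.

**Lemma 1** (Finite Completability [7, 8, 10])**.** *If some $X\in\mathcal M$ is well-posed, then almost every $X$ is, and $\Omega$ is finitely completable. Otherwise, near almost every $X$, the map $X\mapsto X_\Omega$ has constant rank and fibers of positive dimension.*

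*Proof.* For $U,V$ of full rank, well-posedness says that the Jacobian of $(U,V)\mapsto(UV^T)_\Omega$ has rank $r(n-r)$. The Jacobian is polynomial, so it attains its maximal rank on an open set of full measure. If that rank is less than $r(n-r)$, apply the constant rank theorem.

Otherwise $X\mapsto X_\Omega$ is an immersion almost everywhere. The data vectors with infinitely many completions form a semialgebraic set of dimension less than $r(n-r)$, so their preimage is null. □

**Lemma 2** (Dual Certificate [4, Section 3])**.** *Let $X=U\Sigma V^T$, where $U,V$ have orthonormal columns and $\Sigma\succ0$. If $X$ solves (1), then some $\Lambda$ supported on $\Omega$ satisfies*
$$\Lambda V=U,\qquad\Lambda^TU=V \tag{3}$$
*and $\|\Lambda\|\le1$. Conversely, if $X$ is well-posed and some $\Lambda$ supported on $\Omega$ satisfies (3) and $\|\Lambda-UV^T\|<1$, then $X$ is recovered.*

Condition (3) says that the orthogonal projection of $\Lambda$ onto $T_X$ is $UV^T$. By duality, $X$ is well-posed exactly when this projection maps the matrices supported on $\Omega$ onto $T_X$. In particular, (3) is then solvable.

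**Lemma 3.** *Let $M$ be a stress with positive diagonal $D$, and let $MP=0$. Then $U^TD_1U=V^TD_2V$, the matrix $PP^T$ is determined by $X(P)$ and $D$, and $\operatorname{tr}(DPP^T)=2\|X(P)\|_D$.*

*Proof.* By (2), both $U^TD_1U$ and $V^TD_2V$ equal $U^T\Lambda V$. Put $\hat U=D_1^{1/2}U$, $\hat V=D_2^{1/2}V$ and $Y=\hat U\hat V^T$. Since $\hat U^T\hat U=\hat V^T\hat V$, we have $YY^T=(\hat U\hat U^T)^2$. Thus $\hat U\hat U^T=(YY^T)^{1/2}$, and likewise $\hat V\hat V^T=(Y^TY)^{1/2}$. These identities determine the diagonal blocks of $PP^T$, and both square roots have trace $\|Y\|_*$. □

### 3.3. Existence of a Witness

Throughout this subsection $\Omega$ is finitely completable. Let $X\in\mathcal M$ and let $D$ be positive diagonal. Call $(X,D)$ a *tie* if $X_\Omega$ has a completion $X'\ne X$ with $\|X'\|_D=\|X\|_D$.

**Lemma 4** (Ties Are Rare)**.** *The ties are nowhere dense in $\mathcal M\times\mathbb R_{>0}^n$.*

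*Proof.* The ties form a semialgebraic set, so it suffices to show that this set is null. Almost every $X$ is well-posed, has no zero entry, and has finitely many completions. Fix such an $X$ and a completion $X'$, and suppose $\|X'\|_D=\|X\|_D$ on a set of $D$ of positive measure. By Fubini's theorem it is enough to deduce that $X'=X$.

For a full-rank factorization $X=UV^T$,
$$\|X\|_D=\operatorname{tr}\big(B_1^{1/2}B_2B_1^{1/2}\big)^{1/2},\qquad B_1=U^TD_1U\succ0,\quad B_2=V^TD_2V\succ0 .$$
This is real analytic in $D$, and the same holds for $X'$ whatever its rank. So the two norms agree for all positive $D$, and by continuity for all nonnegative $D$. Taking weights in $\{0,1\}$ shows that corresponding submatrices of $X$ and $X'$ have equal nuclear norms.

The $1\times1$ submatrices give $X'_{ij}=\epsilon_{ij}X_{ij}$ with $\epsilon_{ij}=\pm1$. For a $2\times2$ matrix, $\|Y\|_*^2=\|Y\|_F^2+2|\det Y|$. Hence corresponding $2\times2$ minors have equal absolute values. Since no entry is zero, the four signs in each $2\times2$ submatrix have product $1$. It follows that $\epsilon_{ij}=\alpha_i\beta_j$ for some signs $\alpha_i,\beta_j$.

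On $\Omega$ we have $\alpha_i=\beta_j$. The matrix $\operatorname{diag}(\alpha)X-X\operatorname{diag}(\beta)$ therefore vanishes on $\Omega$. It lies in $T_X$, so it is zero. Thus $\alpha_i=\beta_j$ for all $i,j$, and $X'=X$. □

Let $\mathcal I$ be the set of pairs $(M,P)$ such that $M$ is a stress with positive diagonal $D$, $MP=0$, and $X(P)\in\mathcal M$ is well-posed. Put $\Phi(M,P)=(X(P),D)$.

**Lemma 5.** *The set $\mathcal I$ is a nonempty smooth manifold with tangent spaces*
$$\{(\dot M,\dot P)\in\mathcal L\times\mathbb R^{n\times r}:\dot MP+M\dot P=0\},$$
*and $\Phi:\mathcal I\to\mathcal M\times\mathbb R^n_{>0}$ is a submersion. Moreover, if $(M,P)\in\mathcal I$, $MQ=0$ and $\pi(PQ^T+QP^T)=0$, then $PQ^T+QP^T=0$.*

*Proof.* Solving (3) at a well-posed matrix gives a point of $\mathcal I$ with $D=I$.

Fix $(M,P)\in\mathcal I$ and let $B=U^TD_1U=V^TD_2V\succ0$. For an $r\times r$ matrix $E$, let
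$$P^E=\begin{bmatrix}UE\\-VE^T\end{bmatrix}.$$
These are exactly the variations of $P$ that fix $X(P)$ to first order. Let $\mathcal F_P=\{F:P^TF\text{ is symmetric}\}$. This is the orthogonal complement of $\{PE:E^T=-E\}$.

We claim that
$$\{\dot MP+MP^E:\ \dot M\in\mathcal L\text{ has zero diagonal},\ E\in\mathbb R^{r\times r}\}=\mathcal F_P. \tag{4}$$
The left side lies in $\mathcal F_P$ because $P^TM=0$. Conversely, let $Q$, with blocks $Q_1,Q_2$, be orthogonal to the left side. Varying $\dot M$ shows that $Q_1V^T+UQ_2^T$ vanishes on $\Omega$. By well-posedness it is zero, so $Q=P^E$ for some $E$. Then (2) gives
$$0=\langle P^E,MP^E\rangle=\operatorname{tr}\big((E+E^T)B(E+E^T)\big).$$
So $E$ is skew and $Q=PE$. This proves (4). It also proves the last assertion, because the $Q$ there is orthogonal to the left side of (4).

For every nearby pair $(M',P')\in\mathcal L\times\mathbb R^{n\times r}$ we have $M'P'\in\mathcal F_{P'}$. The orthogonal projection $\mathcal F_{P'}\to\mathcal F_P$ is an isomorphism. Hence $\mathcal I$ is locally the zero set of the projection of $M'P'$ onto $\mathcal F_P$. By (4) this defining map is a submersion, which gives the manifold structure and the tangent space.

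Finally, take any diagonal $\dot D$ and any $\dot P$. The matrix $\dot DP+M\dot P$ lies in $\mathcal F_P$. By (4) it can be cancelled by adding a zero-diagonal stress to $\dot D$ and some $P^E$ to $\dot P$. Neither addition changes the image under $d\Phi$, so $d\Phi$ is onto. □

**Lemma 6** (Witness)**.** *A witness exists.*

*Proof.* Let $s$ be the least value of $\dim\ker M$ on $\mathcal I$. It is attained on a nonempty open subset $\mathcal I_s$. Suppose that $s>r$. We show that every point of $\Phi(\mathcal I_s)$ is a limit of ties. This set is open by Lemma 5, so we will have contradicted Lemma 4.

Fix $(M,P)\in\mathcal I_s$. Let $Z\in\mathbb R^{n\times s}$ be a basis of $\ker M$, and write $P=Zc$. For symmetric $s\times s$ matrices $A$, define the linear map
$$\varphi(A)=\pi(ZAZ^T).$$
Let $\mathcal C$ be the set of positive semidefinite $s\times s$ matrices of rank at most $r$. Those of rank exactly $r$ form a manifold $\mathcal C_r$ of dimension $\kappa=rs-\binom r2$. Its tangent space at $A_0=cc^T$ is $\mathcal T=\{cq^T+qc^T:q\in\mathbb R^{s\times r}\}$.

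*Step 1: $\varphi$ maps $\mathcal T$ isomorphically onto $\operatorname{im}\varphi$.* Injectivity is the last assertion of Lemma 5, with $Q=Zq$.

For surjectivity, let $\dot M\in\mathcal L$ be orthogonal to $\varphi(\mathcal T)$, so that $Z^T\dot MP=0$. The columns of $\dot MP$ then lie in the range of $M$, so $\dot MP+M\dot P=0$ for some $\dot P$. By Lemma 5, $(\dot M,\dot P)$ is the velocity of a curve in the open set $\mathcal I_s$. Along this curve the kernel has constant dimension, and hence a smooth basis $Z(t)$ with $Z(0)=Z$. Differentiating $M(t)Z(t)=0$ and multiplying by $Z^T$ gives $Z^T\dot MZ=0$. Thus $\dot M$ is orthogonal to all of $\operatorname{im}\varphi$.

*Step 2: parity.* This step follows [14]. By Step 1, $\dim\operatorname{im}\varphi=\kappa$. The restriction of $\varphi$ to $\mathcal C$ is proper, since $\operatorname{tr}\varphi(A)=\operatorname{tr}(ZAZ^T)$. The set $\mathcal C\setminus\mathcal C_r$ has dimension $\kappa-(s-r+1)\le\kappa-2$. Therefore
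$$\mathcal Y=\operatorname{im}\varphi\setminus\varphi(\mathcal C\setminus\mathcal C_r)$$
is open and connected in $\operatorname{im}\varphi$.

Now $\varphi:\mathcal C\cap\varphi^{-1}(\mathcal Y)\to\mathcal Y$ is a proper smooth map of $\kappa$-dimensional manifolds. So the number of preimages of a regular value has constant parity. Points of negative trace have no preimage, so this number is even.

By Step 1, $\varphi|_{\mathcal C_r}$ is a local diffeomorphism at $A_0$. By Sard's theorem there are $A\in\mathcal C_r$ arbitrarily close to $A_0$ for which $\varphi(A)$ is a regular value in $\mathcal Y$. For each of them there is $A'\ne A$ in $\mathcal C_r$ with $\varphi(A')=\varphi(A)$.

*Step 3: a tie.* Factor $ZAZ^T=\tilde P\tilde P^T$ with $\tilde P$ close to $P$, and factor $ZA'Z^T=P'P'^T$. Both factors have $r$ columns, all in $\ker M$. The two products are different, but they agree on the edges and on the diagonal. Agreement on the edges makes $X(P')$ a completion of $X(\tilde P)_\Omega$. By Lemma 3, $X(P')\ne X(\tilde P)$ and $\|X(P')\|_D=\|X(\tilde P)\|_D$. So $(X(\tilde P),D)$ is a tie, arbitrarily close to $\Phi(M,P)$. □

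### 3.4. Proof of Main Result

**Lemma 7** (Semidefinite Witness)**.** *If a witness exists, then the Gram matrix $(w_a^Tw_b)_{a,b}$ in Algorithm 1 is almost surely a positive semidefinite witness.*

*Proof.* Let $M_0$ be a witness with kernel basis $P$. For each vertex $a$, the rows of $P$ indexed by the neighbors of $a$ span $\mathbb R^r$. Indeed, suppose $a$ is a row and $Vc$ vanishes on its neighbors. Then $e_a(Vc)^T$ is a tangent vector that vanishes on $\Omega$, so $c=0$. Columns are treated in the same way. In particular $|J_a|\le m-1$, so the algorithm is well defined.

Collect the parameters $t_a,\xi_{a,l}$ into $\Xi$, and allow them to be complex. The matrix $M(\Xi)=(w_a^Tw_b)_{a,b}$ is a polynomial in $\Xi$ with real coefficients. It has rank at most $m$ and vanishes on pairs of distinct nonadjacent vertices. For real $\Xi$ it is a positive semidefinite stress.

We show that $M_0=M(\Xi_0)$ for some complex $\Xi_0$. Since $M_0$ is symmetric of rank $m$, we can write $M_0=WW^T$ with $W\in\mathbb C^{n\times m}$ of rank $m$. Let $w_a^T$ be the rows of $W$. A linear dependence among the $w_b$ with $b\in J_a\cup\{a\}$ is a vector $Pc\in\ker W^T=\ker M_0$ that vanishes on the neighbors of $a$. By the first paragraph it is zero.

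Hence $w_a\ne0$, and the $w_b$ with $b\in J_a$ are independent vectors in the hyperplane $\{x:w_a^Tx=0\}$. Choose the $\xi_{a,l}$ to complete them to a basis of this hyperplane. The cross product of that basis is a nonzero multiple of $w_a$, and we choose $t_a$ accordingly. This defines $\Xi_0$.

Pick a nonsingular $m\times m$ principal submatrix of $M_0$. For matrices $M$ of rank at most $m$ in which this submatrix is nonsingular, Cramer's rule gives a kernel basis $P(M)$ that is polynomial in $M$. Let $q(M)$ be the product of the following minors, each chosen to be nonzero at $M_0$:

- the determinant of that submatrix;
- an $r\times r$ minor of each of the two blocks of $P(M)$;
- a minor of order $r(n-r)$ of the Jacobian in Lemma 1, evaluated at $P(M)$.

Every stress of rank at most $m$ with $q(M)\neq0$ is a witness. The polynomial $q(M(\Xi))$ is nonzero at $\Xi_0$, so it is nonzero at almost every real $\Xi$. □

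*Proof.* (**Theorem 1**)

(a) ⇒ (c). Lemmas 6 and 7 give a positive semidefinite witness $M$ with kernel basis $P$. Its diagonal $D$ is positive. Otherwise a coordinate vector would lie in the kernel, which is impossible because both blocks of $P$ have rank $r$.

Replace $M$ by $D^{-1/2}MD^{-1/2}$ and $P$ by $D^{1/2}P$. Scaling rows and columns preserves well-posedness, so we now have a witness with $D=I$. By Lemma 3, $U^TU=V^TV$. After a change of kernel basis, both $U$ and $V$ have orthonormal columns, and (2) becomes (3).

The eigenvalues of $M$ are the numbers $1\pm\sigma_i(\Lambda)$, together with $|d-N|$ ones. Since $M\succeq0$ has nullity $r$, exactly $r$ singular values of $\Lambda$ equal $1$ and the others are smaller. Thus $\|\Lambda-UV^T\|<1$.

Well-posedness persists at nearby orthonormal pairs $(U',V')$. The linear system (3) is therefore solvable there and has constant rank, so it has a solution $\Lambda'$ close to $\Lambda$. The strict inequality persists as well, and Lemma 2 gives (c). This also shows that the output of Algorithm 1 is almost surely recovered.

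(c) ⇒ (b). Orthonormal bases of the column and row spaces can locally be chosen continuously on $\mathcal M$. The polar decomposition of an invertible $r\times r$ matrix is also continuous. Hence the matrices in (c) form a nonempty open subset of $\mathcal M$.

(b) ⇒ (a). The recovered matrices form a semialgebraic set that meets each fiber of $X\mapsto X_\Omega$ at most once. If (a) fails, this set is null by Lemma 1 and Fubini's theorem. □

## 4. LIMITS OF THE WEIGHTED NUCLEAR NORM

First let $r=1$, and let $X=X(p)$ have no zero entry. A pattern is finitely completable in rank one exactly when its graph is connected [7]. If $L$ is the Laplacian of that graph, then $\operatorname{diag}(p)^{-1}L\operatorname{diag}(p)^{-1}$ is a positive semidefinite witness whose kernel is spanned by $p$. Let $D$ be its diagonal. The proof above shows that $X$ is the unique minimizer of $\|\cdot\|_D$. So in rank one almost every matrix can be recovered with suitable weights.

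*Proof.* (**Theorem 2**) Call a quadruple $(u,v,y,z)$ of vectors in $\mathbb R^r$ admissible if $u,v\ne0$ and $y^Tv=z^Tu=0$. For any nonzero $r\times r$ matrices $\bar A,\bar B$, some admissible quadruple satisfies
$$(y^T\bar Au)(z^T\bar Bv)\ne0. \tag{5}$$
Indeed, since $r\ge2$, generic $u,v$ have $\bar Au\notin\mathbb Rv$ and $\bar Bv\notin\mathbb Ru$.

The left side of (5) is linear in $y\otimes u\otimes z\otimes v$. Choose finitely many admissible quadruples $(u^t,v^t,y^t,z^t)$ whose tensors have the same span as all admissible tensors. Then for any nonzero $\bar A,\bar B$, one of these quadruples satisfies (5).

*The pattern.* Take a set $I_0$ of $r$ rows. For each $t$, take a new set $I_t$ of $r^2$ rows, two new sets $C_t,C_t'$ of $r$ columns each, and an $r$-to-one map $c:I_t\to C_t'$. Observe the blocks $I_0\times C'_t$ and $I_t\times C_t$, and the entries $(i,c(i))$ for $i\in I_t$. Write $u_i^T$ and $v_j^T$ for the rows of $U$ and $V$.

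*Proof of (i).* Let $X=UV^T$ be generic and let $U'V'^T$ be a completion. The blocks $I_0\times C'_t$ are nonsingular. So we may normalize $U'=U$ on $I_0$, and then $V'=V$ on every $C'_t$.

The block $I_t\times C_t$ has rank $r$, so $U'=Ug$ on $I_t$ and $V'=Vg^{-T}$ on $C_t$ for some invertible $g$. The remaining entries give $u_i^T(g-I)v_{c(i)}=0$. Each column of $C_t'$ is paired with $r$ independent rows, so $(g-I)v_j=0$ for all $j\in C'_t$. Hence $g=I$.

*Proof of (ii).* Let $U^0$ be the identity on $I_0$, with all its rows in $I_t$ equal to $u^t$. Let $V^0$ have all its rows in $C_t\cup C_t'$ equal to $v^t$. The $v^t$ span $\mathbb R^r$ by (5), so both factors have rank $r$. If (ii) fails, there is a sequence $(U,V)\to(U^0,V^0)$ in which each $UV^T$ minimizes some $\|\cdot\|_D$. Denote the weights by $\delta_a$.

Let $\tilde U\Sigma\tilde V^T$ be the compact singular value decomposition of $D_1^{1/2}UV^TD_2^{1/2}$, and let $\tilde\Lambda$ be given by the first part of Lemma 2. For some invertible $g$,
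$$D_1^{-1/2}\tilde U\Sigma^{1/2}=Ug,\qquad D_2^{-1/2}\tilde V\Sigma^{1/2}=Vg^{-T}.$$
With $A=gg^T$ and $\Lambda=D_1^{1/2}\tilde\Lambda D_2^{1/2}$, we obtain
$$\sum_j\Lambda_{ij}v_j=\delta_iAu_i,\qquad\sum_i\Lambda_{ij}u_i=\delta_jA^{-1}v_j,\qquad|\Lambda_{ij}|\le\sqrt{\delta_i\delta_j}. \tag{6}$$

These relations are unchanged by $(D_1,D_2,A)\mapsto(D_1/\tau,\tau D_2,\tau A)$. So we may assume $\|A\|=\|A^{-1}\|=\alpha\ge1$. Along a subsequence, $A/\alpha\to\bar A\ne0$ and $A^{-1}/\alpha\to\bar B\ne0$. Fix $t$ satisfying (5) for these limits. Along a further subsequence, the same vertex always has the largest weight in $I_t\cup C_t$.

Suppose this vertex is a column $j$. Then $|\Lambda_{ij}|\le\delta_j$ for $i\in I_t$, and (6) gives
$$|(z^t)^TA^{-1}v_j|\le\sum_{i\in I_t}|(z^t)^Tu_i|\to0.$$

Suppose instead that it is a row $i$. Let $y$ be the component of $y^t$ orthogonal to $v_{c(i)}$, so that $y\to y^t$. Then (6) gives
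$$|y^TAu_i|\le\sum_{j\in C_t}|y^Tv_j|\to0.$$

In either case, dividing by $\alpha$ and passing to the limit contradicts (5). □

## 5. EXAMPLES

**Entrywise sampling matters.** Theorem 1 is false for general linear measurements. Observe $X_{12}$, $X_{21}$ and $X_{11}-X_{22}$ for a $2\times2$ matrix of rank one. The only consistent matrices of rank at most one are $X$ and $X-(\operatorname{tr}X)I=-\operatorname{adj}X$. They have the same singular values, so the nuclear norm never singles out $X$ when $\operatorname{tr}X\ne0$. Lemma 4 is what excludes such permanent ties for entries.

**The test does not certify uniqueness.** The argument of [1] passes from recovery of one generic matrix to its unique completability, and from there to all generic real matrices. For arbitrary patterns, both steps can fail.

**Proposition 1.** *For $k\in\{2,3\}$ let $d=2k$ and $r=2k-2$. Take four groups of $k-1$ columns, where group $j$ lacks only its $j$th row.*

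*(i) For $k=2$, almost every $X\in\mathcal M$ has two completions, yet (1) recovers a nonempty open subset of $\mathcal M$.*

*(ii) For $k=3$, there is a nonempty open subset of $\mathcal M$ with exactly one completion, and another with exactly three.*

The pattern in (i) is the well-studied $4\times4$ matrix with missing diagonal [19]. Part (ii) is consistent with [3], whose genericity result holds over $\mathbb C$. An analogue for semidefinite matrices appears in [20].

*Proof.* Let $L_j$ be the space of vectors that vanish in coordinate $j$ and are orthogonal to the observed columns of group $j$. A filled matrix has rank at most $d-2$ exactly when its columns are orthogonal to some plane $\Pi$. Such a plane meets each $L_j$ nontrivially. Conversely, suppose $\Pi$ meets each $L_j$ nontrivially and none of the first four coordinates vanishes on $\Pi$. Then $\Pi$ determines exactly one filling.

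Let $C$ be a real $k\times k$ matrix with distinct eigenvalues, none equal to $0$ or $1$. In $\mathbb R^k\oplus\mathbb R^k$ take
$$L_1=\{(x,0)\},\quad L_2=\{(0,x)\},\quad L_3=\{(x,x)\},\quad L_4=\{(x,Cx)\}.$$
Over $\mathbb R$ or $\mathbb C$, the planes meeting all four are $\operatorname{span}\{(x,0),(0,x)\}$, where $x$ is an eigenvector of $C$.

The annihilators of the $L_j$ are pairwise complementary. By Rado's theorem on independent transversals, generic functionals $f_j$ vanishing on $L_j$ are independent. They also vanish on none of these planes. Take them as the first four coordinates, and choose the observed columns to produce the given $L_j$.

Distinct planes give distinct fillings of rank exactly $r$, because a left kernel of dimension three would contain infinitely many planes. So there are $k$ complex completions, and as many real ones as $C$ has real eigenvalues. A small change in the data gives the same normal form with a nearby $C$, so both counts persist. Choosing $C$ with one or with three real eigenvalues proves (ii).

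For $k=2$, choose $C$ with real eigenvalues. The image of $\mathcal M$ then contains an open subset of $\mathbb R^\Omega$. Since $|\Omega|=r(n-r)$, some matrix is well-posed, and Theorem 1 applies. The number of complex completions is constant on a Zariski open set of data, so generically it equals two. Nonreal completions come in conjugate pairs, so if one is real then both are. □

This does not contradict the statement of [1, Lemma 3], which concerns random patterns with many more entries. Its argument becomes valid for all patterns when the auxiliary matrix has rank $r+1$.

To see this, take a generic well-posed $UV^T$ of rank $r+1$, factored so that a chosen row of $U$ is $e_{r+1}^T$. Delete that row and the last columns of $U$ and $V$. The tangent space of the resulting rank-$r$ matrix, padded with a zero row, lies in the original tangent space. So $\Omega$ is finitely completable in rank $r$ after any one row is deleted, and likewise any one column. This condition is known to imply generic unique completability in rank $r$ [20], [21, Section 1.1].

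**A certificate does not replace validation.** On a minimal pattern, $X\mapsto X_\Omega$ is a local diffeomorphism at every well-posed matrix. By Theorem 1, program (1) therefore returns a rank-$r$ matrix with a strict dual certificate on an open set of *arbitrary* data. This set includes data whose columns come from two nearby subspaces. A dual certificate thus cannot take the place of the validating set in [1].

## 6. CONCLUSION

Nuclear norm minimization recovers an open set of rank-$r$ matrices from a pattern exactly when the pattern is finitely completable. The convex relaxation thus loses no patterns, although for $r\ge2$ it can lose matrices that no choice of weights restores. We do not know how the probability of recovery depends on the pattern. We also do not know whether, for a pattern that is not finitely completable, there is always an open set of matrices on which (1) recovers every individually finitely completable entry.
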